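\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\worth}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{How Many Demonstrations Is a Task Vector Worth?\\ Capacity, Depth, and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task vector is a hidden state taken from a few-shot prompt and injected into a zero-shot one. The Linear Combination Conjecture holds that it acts as one demonstration, and so cannot express maps of high rank. We determine how much task vectors can carry in the model where this conjecture was studied: linear-attention transformers learning a Gaussian $d\times d$ matrix in context. For $k$ task vectors of width $D$ followed by $L$ layers, the smallest relative risk over all such transformers is $9^{-(1+o(1))kDL/d^2}$ whenever $L\to\infty$ and $kD=o(d^2)$. Each layer thus reads one ternary digit from each injected coordinate. Even with one head, three tokens and width $2d$, a single task vector solves the full-rank problem at depth $\widetilde\Theta(d)$, which is optimal. The rank-one limit is therefore not a limit of the architecture. We also prove that a form of it survives. For arbitrary weights, with linear or softmax attention, a single-head model of depth at most $d$ that is stable in its query gets only $O(\log L)$ demonstrations' worth from a task vector.
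\end{abstract}

\section{Introduction}

In-context learning (ICL) lets a language model pick up a task from a few input-output pairs in its prompt \cite{brown}. Much of what the model learns from these pairs can be found in a single hidden state. Hendel et al.\ \cite{hendel} record the state of the last arrow in a prompt such as \emph{``France $\to$ Paris, Peru $\to$ Lima, Kenya $\to$''}. When they write it over the arrow of \emph{``Spain $\to$''}, the model still performs the task. Such states are called task vectors. Function vectors \cite{todd} are a close relative, and models can also be trained explicitly to produce task vectors \cite{yang}.

The basic question about this method is how much of a prompt it can replace. Dong et al.\ \cite{dong} propose the Linear Combination Conjecture: a task vector is a weighted sum of the demonstrations, and it functions as one demonstration. They infer that it can realize only rank-one maps, at any depth. They observe the predicted failure on bijection tasks and suggest injecting several vectors. Later experiments support the additive picture in pretrained models \cite{wang}. On the other hand, a single optimized vector can store more than a thousand tokens of text \cite{kuratov}.

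Existing theory does not say where the limit lies. Soft tokens can be more expressive than discrete ones \cite{petrov}. Capacity bounds for soft prompts and task representations rely on bounded embeddings or Lipschitz decoders \cite{meyer,yan}. Bounds for polynomial images limit content addressing by linear attention of fixed depth \cite{arda}. We know of no matching bounds for task vectors. This paper proves the following law for linear attention.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\centering\textbf{Capacity Law}\\[2pt]
\emph{$k$ task vectors of width $D$, read by $L$ layers, are asymptotically\\ as useful as an optimal message of $kDL\log_2 3$ bits.}}}
\end{center}

The main results are as follows.
\begin{itemize}
\item \textbf{Exact Capacity in Linear Transformers:} We prove the law with its sharp constant, in every regime of accuracy (Theorem~\ref{thm:main}). The lower bound on the risk allows arbitrary real weights, heads and encoders. The matching transformer extracts its own task vectors from the prompt. At width $2d$, and for $1\ll L\ll d$, an optimal task vector is worth about $4.39L$ demonstrations. A fixed linear combination is worth at most one.
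\item \textbf{Full Rank with a Single Head:} In the single-head, three-token model of \cite{dong}, with unconstrained weights, one task vector represents every bounded matrix at depth $\widetilde O(d)$. This depth is optimal up to logarithms (Theorem~\ref{thm:single}).
\item \textbf{When the Conjectured Limit Holds:} For transformers with softmax, normalization and MLP blocks, we bound the capacity by the number of nonlinear operations and the sensitivity to the query (Theorem~\ref{thm:gates}). No norm or precision bound is needed. For stable single-head models of depth at most $d$, this gives the conjectured value up to a factor $O(\log L)$.
\end{itemize}

Several of our tools are classical. Counts of the form ``parameters times depth'' are familiar from VC theory, where they follow from Warren's theorem \cite{warren} and are matched by digit extraction \cite{gj,bmm}. Degree bounds for linear attention appear in \cite{gatmiry}. Covering bounds for polynomial images appear in \cite{zk,ucb}, and we derive a version with the exact leading constant. The main difficulty is attainability: attention sums over all tokens, yet every layer must cube $kD$ numbers independently. We resolve it by extending the quadratic weighting in Strassen's degeneration of matrix multiplication \cite{strassen} to an iterated cubic map.

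\section{Setting: Task Vectors for Random Linear Regression}

\textbf{Notations:} Let $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letter $C$ denotes an absolute constant whose value may change.

\textbf{Random Linear Regression:} As in \cite{dong}, the task is a matrix $W\in\R^{d\times d}$ with i.i.d.\ $\cN(0,1)$ entries, where $d\ge2$. The covariates $x_1,\dots,x_n$ and the query $x$ are i.i.d.\ $\cN(0,I_d)$, and $y_i=Wx_i$. The matrices $X,Y$ have columns $x_i,y_i$. Covariates $\cN(0,\Sigma)$ with coefficients $\cN(0,\Sigma^{-1})$ reduce to this case by a change of basis.

\textbf{Prompts:} Tokens lie in $\R^D$ with $D\ge 2d$. Covariates occupy rows $1,\dots,d$ and responses occupy rows $d+1,\dots,2d$. A prompt consists of $n$ triplets $(x_i,\to,y_i)$ followed by a \emph{query block} of $T\ge k+2$ tokens. This block contains the query, $k$ arrows, $T-k-2$ blank tokens and a final token. Arrows, blanks and the final token are zero vectors.

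\textbf{Linear Self-Attention Transformer:} Let $Z$ be the matrix of hidden states and $P$ the matrix of one-hot position encodings. A layer with $H$ heads performs
\begin{equation}\label{eq:layer}
Z\leftarrow Z+\sum_{h=1}^H V_hZM\begin{bmatrix}Z\\P\end{bmatrix}^{\!\top}Q_h\begin{bmatrix}Z\\P\end{bmatrix},\qquad M=\diag(1,\dots,1,0).
\end{equation}
The weights $V_h,Q_h$ are arbitrary and differ between layers. The prediction is read from the response rows of the final token. Taking $D=2d$, $k=H=1$ and $T=3$ gives the triplet model of \cite{dong}, before their block-diagonal constraint on the weights. Their factor $1/n$ and output sign can be absorbed into the weights.

\textbf{Task Vector Protocol:} The transformer has $L_0$ \emph{extraction layers} followed by $L$ layers, which we call the \emph{reader}. We run the extraction layers on a full prompt with an independent dummy query, and record the states $z\in\R^{kD}$ of the $k$ arrows in the query block. We then run the transformer on the query block alone, with the same position encodings and the true query $x$. After layer $L_0$ the arrows are overwritten by $z$. Write $f(x,z)$ for the prediction. The \emph{relative risk} and the \emph{worth} are
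\[
\cR=\frac{\E\|f(x,z)-Wx\|^2}{d^2},\qquad \worth=d\,(1-\cR).
\]
The Bayes predictor from $j\le d$ demonstrations has $\cR=1-j/d$. So $\worth$ measures task vectors in units of demonstrations.

\section{Capacity of Task Vectors in Linear-Attention Transformers}

We first compute the worth of the conjectured mechanism, and then compare it with the optimum. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Warm-up: Linear Combinations of Demonstrations}

In the analysis of \cite{dong}, an arrow holds multiples of $X\beta$ and $Y\beta$, where the coefficients $\beta$ are set by the weights.

\begin{proposition}[\textbf{Linear Combinations}]\label{prop:lin}
Suppose that $z$ is a function of $(X\beta_j,Y\beta_j)_{j\in[k]}$, where each $\beta_j\in\R^n$ is fixed or depends only on $X$. Then every predictor $f(x,z)$ has $\worth\le k$.
\end{proposition}

Depth cannot help such task vectors, because they record $W$ in only $k$ directions. The question is whether other hidden states can do better.

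\subsection{Optimal Task Vectors at Every Accuracy}

\begin{theorem}[\textbf{Capacity Law}]\label{thm:main}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $n\ge d$, $L\ge1/c$ and $kD\le cd^2$, and put $\rho=kDL/d^2$.
\begin{enumerate}
\item[(a)] Every transformer, with any $H$, $T$ and $L_0$, satisfies
\[\cR\ge 9^{-(1+\eta)\rho}.\]
This remains true for any random vector $z\in\R^{kD}$ such that $(W,z)$ is independent of $x$.
\item[(b)] Some transformer with $T\le k/c$, and with at most $kD/c$ heads of rank one per layer, satisfies
\[\cR\le 9^{-(1-\eta)\rho}.\]
\item[(c)] Without blank tokens $(T=k+2)$, some transformer satisfies $\cR\le e^{-c_0\rho}$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The value $9^{-\rho}$ is Shannon's distortion--rate function for a Gaussian source described with $\rho$ ternary digits per entry \cite{ct}. The theorem places no restriction on $\rho$, so it covers both vanishing worth per dimension and vanishing risk. For $D=2d$, $k=o(d)$ and $L\to\infty$, it gives
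\[
\inf\cR=81^{-(1+o(1))kL/d},\qquad\text{and}\qquad \sup\worth=(4\log3+o(1))\,kL\quad\text{if }kL=o(d).
\]
Part (a) uses only that the prediction has degree at most $3^L$ in $z$. It therefore applies to additive injection and to soft prompts as well. The reader in part (b) has three components.
\begin{itemize}
\item \textbf{Digit Extraction:} For large $\lambda$, the orbit of a suitable number under $u\mapsto\lambda(u^3-u)$ follows any prescribed sequence in $\{-1,0,1\}$ closely. One cube therefore reveals one digit.
\item \textbf{Parallel Products:} Each token keeps its numbers in a shifted range of rows, at scales whose exponents are quadratic in the row index. In every attention sum that we use, one token then dominates. The next layer receives a layout of the same kind, so the process can be repeated.
\item \textbf{Codebook Lookup:} Groups of digits select codewords of a good quantizer for $W$. Each codeword is multiplied by a coordinate of the query and added to the output. The reader never stores the whole matrix.
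\end{itemize}
In particular, \textbf{the number of task vectors, their width, and the depth after injection matter only through their product}. By Proposition~\ref{prop:lin}, fixed linear combinations fall short of the optimal worth by a factor of order $L$ whenever $kL\le d$.

\section{Revisiting the Rank-One Limit with a Single Head}

Theorem~\ref{thm:main}(b) uses many small heads. A single head on three tokens computes only six attention scores per layer, so one might expect that decoding $d^2$ entries takes order $d^2$ layers. In fact the law holds up to logarithms when the goal is to solve the task.

\begin{theorem}[\textbf{One Vector; One Head}]\label{thm:single}
Let $D=2d$, $k=H=1$, $T=3$ and $n\ge d\ge C$. For $\eps\in(0,1/2]$, let $L^*$ be the least reader depth at which $\cR\le\eps$ is attainable. Then
\[
d\log(1/\eps)/C\;\le\;L^*\;\le\;Cd\log^2(d/\eps).
\]
Moreover, one reader of depth $Cd\log^2(d/\eps)$ has the following property. For every $W\in[-1,1]^{d\times d}$ there is $z\in\R^{2d}$ with $\E_x\|f(x,z)-Wx\|^2\le\eps$.
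\end{theorem}

This reader never decodes $W$. Each coordinate of the task vector packs one column of $W$ into its digits. After the query is rounded, one inner product yields a number whose digits are the $d$ entries of $Wx$. This is Kronecker substitution \cite{gg}, and only those $d$ entries have to be unpacked.

The last assertion covers all permutation matrices and orthogonal involutions, which are linear models of the bijection tasks of \cite{dong}. Hence \textbf{the rank-one limit does not follow from the architecture or from the size of the task vector}. Where it is observed, it reflects other properties of the model. The next section identifies one such property.

\section{Further Discussions}

\textbf{Softmax Attention and Stable Readers.} To cover standard transformers, we describe a reader by its nonlinear operations. Its initial state is $h=(h_0(x),z)$, where $h_0$ is any locally Lipschitz function. A \emph{stage} computes gates $g_i$ and updates the state by
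\begin{equation}\label{eq:stage}
g_i=\phi_i(p_i(h)),\qquad h\leftarrow A_0h+b_0+\sum\nolimits_i g_i\,(A_ih+b_i).
\end{equation}
Here $p_i$ is a polynomial of degree at most two, and $\phi_i$ is locally Lipschitz on an open interval containing its argument. The dimension of $h$ may change, and $f$ is the last state.

Scores, exponentials, reciprocals, normalization factors and MLP activations are all gates. So $L$ transformer layers with MLP width $F$ form $O(L)$ stages with $O(LT(HT+F))$ gates, under any attention mask. Define the \emph{sensitivity} of the predictor as
\[
K=\E\|\nabla_xf\|^2\,/\,\E\|f\|^2 .
\]
Every nonzero predictor that is linear in $x$ has $K=1$, as does the target $Wx$.

\begin{theorem}[\textbf{General Readers}]\label{thm:gates}
Consider a reader with $S$ stages, $q$ gates in total and arbitrary real weights. For any $z\in\R^{kD}$ with $(W,z)$ independent of $x$,
\[
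\worth\le C\,\frac{kD+q\min\{K+1,\,d\}}{d}\,\log(S+1).
\]
\end{theorem}

Take $D=2d$, $k=1$, $T=3$ and no MLP. If $HL(K+1)\le d$, the theorem gives $\worth=O(\log(L+1))$, whatever the weights and the encoder. In this range \textbf{a task vector is worth at most logarithmically many demonstrations}, close to what the conjecture predicts. A single head with bounded sensitivity needs $\Omega(d^2/\log d)$ layers to reach $\cR\le1/2$. Theorem~\ref{thm:single} needs only $O(d\log^2d)$, so the dependence on $K$ cannot be dropped.

\textbf{Readers with MLP Blocks.} For $H=1$, $T=k+2\le d$, $D,F=O(d)$ and $K=O(1)$, Theorem~\ref{thm:gates} gives $\worth=O(kL\log(L+1))$. Ordinary digit extraction \cite{bmm} matches this up to the logarithm, with moderate weights.

\begin{proposition}\label{prop:relu}
Let $k\le d$ and $L\ge3$. There are task vectors $z(W)$ and an $L$-layer reader with $\worth\ge\frac12\min\{k(L-2),d\}$ and $K=O(1)$. The reader has one softmax head and one ReLU block per layer, no normalization, $T=k+2$, $D=4d$, $F=O(d)$, and weights of size $O(d)$.
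\end{proposition}

\textbf{Finite Precision.} If each injected coordinate takes at most $2^b$ values, Shannon's converse \cite{ct} gives $\cR\ge4^{-kDb/d^2}$ for every reader. Theorem~\ref{thm:main} says that $L$ linear-attention layers act as a precision of $b=L\log_23$ bits, even in exact arithmetic.

\section{Conclusion}

We determined the capacity of task vectors for in-context linear regression. With linear attention, each layer after the injection reads one ternary digit from each coordinate, and no choice of weights reads more asymptotically. One task vector can therefore express full-rank maps, even with a single head. The one-demonstration picture remains accurate, up to a logarithm, for stable readers with few nonlinear operations. Which of these regimes training selects is still open.

\appendix

\section{Auxiliary Lemmas}

\subsection{Polynomial Images}

Let $\Phi:\R^m\to\R^N$ be a nonzero polynomial map of degree at most $p$, where $p\ge3$. With $g\sim\cN(0,I_N)$, define
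\[
U=\Big\{\pm\frac{\Phi(z)}{\|\Phi(z)\|}:\Phi(z)\ne0\Big\},\qquad \Gamma(g)=\sup_{u\in U}\langle g,u\rangle,\qquad \Delta(\Phi)=\frac{\E\dist(g,\im\Phi)^2}{N}.
\]
For $\Phi=0$ we put $\Gamma=0$ and $\Delta=1$, and the bounds below are trivial.

\begin{lemma}\label{lem:cover}
For $\delta\in(0,1]$, the set $U$ contains a $\delta$-net of size at most $e^{h(\delta)}$, where
\[h(\delta)=m\big(\log(p/\delta)+\log\log(p/\delta)+C\big).\]
\end{lemma}
\begin{proof}
We use the random sampling argument of \cite{dudley}. Take $I\ge2$ points of the form $\Phi(z)/\|\Phi(z)\|$ at mutual distances above $\delta$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $J=\max\{m,\lceil2\pi\delta^{-1}\log I\rceil\}$ hyperplanes separate all pairs and contain none of the points.

Warren's theorem \cite{warren} states that $J\ge m$ polynomials of degree at most $p$ in $m$ variables take at most $(4epJ/m)^m$ sign patterns in $\{\pm1\}^J$. Put $t=(\log I)/m$ and $a=\log(8\pi ep/\delta)$. Since $J/m\le2\pi(1+t)/\delta$, we get $t\le a+\log(1+t)$. This first gives $t\le2a+1$, and then $t\le a+\log(2a+2)$. A maximal separated set and its negative form the required net.
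\end{proof}

\begin{lemma}\label{lem:dist}
(a) $\E\Gamma^2\le Cm\log p$ and $\Delta(\Phi)\ge1-\E\Gamma^2/N$.

(b) For each $\eta\in(0,1)$ there is $c>0$ such that $\Delta(\Phi)\ge p^{-2(1+\eta)m/N}$ whenever $m\le cN$ and $\log p\ge1/c$.
\end{lemma}
\begin{proof}
Take nets at the scales $2^{-j}\delta$, and link each point to a nearest point of the previous net. The bound for the maximum of finitely many Gaussians gives
\[
\E\Gamma\le\sqrt{2h(\delta)}+\sum_{j\ge0}2^{-j}\delta\sqrt{2h(2^{-j-1}\delta)}\le\sqrt{2h(\delta)}+C\delta\sqrt{m\log(p/\delta)}.
\]
As $\Gamma$ is $1$-Lipschitz, the Gaussian Poincar\'e inequality gives $\E\Gamma^2\le(\E\Gamma)^2+1$. Also $\dist(g,\im\Phi)^2\ge\|g\|^2-\Gamma^2$. Taking $\delta=1$ proves (a).

For (b), put $r=(m\log p)/N$ and $r_0=\eta/8$. Below, $o(1)$ is uniform as $c\to0$. Taking $\delta=1/\log p$ gives $\E\Gamma^2\le(2+o(1))m\log p$. So for $r\le r_0$,
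\[\Delta\ge1-(2+\eta)r\ge e^{-2(1+\eta)r}.\]

Now let $r>r_0$. Put $\theta=\eta r_0/2$ and $\delta=\theta e^{-(1+\eta)r}$. Let $v$ be a point of the $\delta$-net minimizing $\dist(g,\R v)$, and let $\Delta'=\E\dist(g,\R v)^2/N$. Since $\dist(g,\R v)\le\dist(g,\im\Phi)+\delta\|g\|$, we have $\sqrt{\Delta'}\le\sqrt\Delta+\delta$.

Conditioning on $v$ lowers the differential entropy of $g$ by at most $h(\delta)$. Split $g$ into its parts along $v$ and orthogonal to $v$. The Gaussian maximum-entropy bound, Jensen's inequality and $\E\langle g,v\rangle^2\le N$ give
\[
0\le h(\delta)+\frac12\log N+\frac{N-1}{2}\log\frac{N\Delta'}{N-1}.
\]
Here $N\ge1/c$, and $h(\delta)/N\le(1+o(1))\big(r+c(2r+\log(1/\theta))\big)=(1+o(1))r$. Hence $\Delta'\ge e^{-(2+\eta)r}$ for small $c$, and
\[\sqrt\Delta\ge e^{-(1+\eta)r}\big(e^{\eta r/2}-\theta\big)\ge e^{-(1+\eta)r}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:reduce}
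Let $z\in\R^m$, with $(W,z)$ independent of $x$. Suppose $f(x,z)=\Psi_x(z,g(x,z))$, where $g(x,z)\in\R^q$, $q\ge0$, and each $\Psi_x$ is a polynomial map of degree at most $p$. Then $\cR\ge\inf\Delta(\Phi)$, where the infimum is over polynomial maps $\Phi:\R^{m+dq}\to\R^{d\times d}$ of degree at most $p$.
\end{lemma}
\begin{proof}
Let $O$ be a Haar orthogonal matrix and $s^2\sim\chi^2_d$, independent of each other and of $(W,z)$. Each column $x^{(j)}$ of $sO$ is a standard Gaussian query, and
\[
\sum_{j=1}^d\|f(x^{(j)},z)-Wx^{(j)}\|^2=s^2\Big\|s^{-1}\big[f(x^{(1)},z)\ \cdots\ f(x^{(d)},z)\big]O^\top-W\Big\|^2.
\]
Given $(s,O)$, the first matrix in the norm lies in the image of a fixed polynomial map of $z$ and the $d$ vectors $g(x^{(j)},z)$. Taking expectations gives $d^3\cR\ge\E s^2\cdot d^2\inf\Delta=d^3\inf\Delta$.
\end{proof}

\subsection{Computing with Linear Attention}

Call every token except the final one \emph{readable}, and put $G_{ab}=\sum_{i\text{ readable}}Z_{a,i}Z_{b,i}$. We use three kinds of rank-one heads in \eqref{eq:layer}. In each, $V=ve_a^\top$ for an arbitrary $v\in\R^D$, and $Q$ has one nonzero entry, equal to $1$.
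\begin{center}
\begin{tabular}{lll}
\hline
Head & Entry of $Q$ (key, query) & Effect\\
\hline
Copy & (position $i$, position $j$) & adds $vZ_{a,i}$ to token $j$, for readable $i$\\
Gram & (row $b$, position $j$) & adds $vG_{ab}$ to token $j$\\
Cubic & (row $b$, row $e$) & adds $vG_{ab}Z_{e,j}$ to every token $j$\\
\hline
\end{tabular}
\end{center}
Our weights depend on a parameter $\xi>0$. A fixed number of layers \emph{simulates} a polynomial computation if their result converges to it coefficientwise as $\xi\to0$. The degrees are bounded. So this implies convergence in every $L^p$, $p<\infty$, for inputs having all moments, and simulations can be composed.

\begin{lemma}[Sequential programs]\label{lem:seq}
Suppose that two spare entries of one readable token are zero. Let $u$ be any other entry, and let $v,w$ be non-spare entries of readable tokens. Each instruction $u\leftarrow u+\gamma v$ or $u\leftarrow u+\gamma vw$ is simulated by at most five single-head layers. They write only to $u$ and to the spare entries, which end at zero.
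\end{lemma}
\begin{proof}
The first instruction is a copy head. For the second, copy $v/\xi$ and $w/\xi$ into the spare entries, in rows $a$ and $b$. Then $\xi^2G_{ab}\to vw$. Add $\gamma\xi^2G_{ab}$ to $u$ with a Gram head, and clear the spare entries with two copy heads.
\end{proof}

\begin{lemma}[Extraction]\label{lem:extract}
Let $n\ge d$. Fix a linear-attention reader and a bounded measurable function $z^*(W)$. Let $\cR^*$ be the risk when the reader is applied to the query block with $z^*$ in its arrows. There are single-head extraction layers for which the protocol has risk arbitrarily close to $\cR^*$.
\end{lemma}
\begin{proof}
Almost surely $W$ is a function of $(X,Y)$. The law $\mu$ of $(X,Y)$ has an exponential moment, because $2\|Y\|\le\|W\|^2+\|X\|^2$.

We claim that polynomials without constant term are dense in $L^p(\mu)$ for $1<p<\infty$. Suppose that $\psi$ in the dual space annihilates them. Then the signed measure $X_{1,1}\psi\,d\mu$ has an exponential moment, and all of its moments vanish. Its Fourier transform is analytic in a neighborhood of real space, and so is identically zero. Hence $\psi=0$ almost everywhere, which proves the claim.

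Approximate $z^*$ by such polynomials, with $p=2\cdot3^L$. The predictions then converge in $L^2$, since $f$ has degree at most $3^L$ and $x$ is independent. Lemma~\ref{lem:seq} evaluates the polynomials one monomial at a time and accumulates them in the arrows of the query block. It uses two work entries and two spare entries in the arrow of the first demonstration. In the zero-shot run that token is absent. The layers therefore change only the $k$ arrows, which are then overwritten.
\end{proof}

The next lemma is the main step toward the sharp constant. A \emph{parallel program} has registers $u_{\tau,j}$ for $\tau\in\{\pm1,\dots,\pm\beta\}$ and $j\in[T-1]$. The partner of $u=u_{\tau,j}$ is $\bar u=u_{-\tau,j}$, and the two form a \emph{cell}. The registers start as linear forms in $(x,z)$, and the output $y\in\R^d$ starts at zero. One step performs, simultaneously for all registers,
\begin{equation}\label{eq:step}
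u\leftarrow\ell_u+\gamma_u\,u^2\bar u,\qquad y\leftarrow y+\ell_y.
\end{equation}
Here $\ell_u$ and $\ell_y$ are linear in all registers and all products $v\bar v$. The coefficients may change from step to step. A \emph{term} is one summand of an update or of an initial value, with a vector coefficient in the case of $\ell_y$.

\begin{lemma}[Parallel programs]\label{lem:par}
Let $r\ge1$ be an integer with $(r+1)T+2\beta\le D-d$. On the query block, $t+\lceil t/r\rceil$ layers simulate $t$ steps of a parallel program. Each layer uses $O(TD)$ rank-one heads, plus one for each term.
\end{lemma}
\begin{proof}
Choose $(r+1)T+2\beta$ rows outside the response rows, and relabel them by the integers $-\beta\le e<(r+1)T+\beta$. The final token will hold $y$ in its response rows and zero elsewhere. For $s\in[r+1]$, say that the state is in \emph{layout $s$} if, for all these rows and all readable tokens $j$,
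\begin{equation}\label{eq:layout}
Z_{e,j}=\xi^{(e-sj)^2/s}\,U_{e,j},\qquad U_{e,j}\to u_{e-sj,\,j}\quad(\xi\to0).
\end{equation}
The limit is understood to be zero when there is no such register.

In every layer, copy heads subtract the old contents of all readable tokens, so we only describe what is written. A copy head can move a register to any entry, with any power of $\xi$ as a factor. Thus one layer loads the initial registers into layout $r+1$, and one layer turns layout $1$ into layout $r+1$. It remains to perform a step \eqref{eq:step} in one layer, while passing from layout $s\ge2$ to layout $s-1$.

\emph{Linear and quadratic terms.} Copy heads supply the linear terms. For the products, fix $(\tau,j)$ and write $\delta=j-i$. Then
\begin{equation}\label{eq:gram}
G_{sj+\tau,\,sj-\tau}=\sum_i\xi^{2\tau^2/s+2s\delta^2}\,U_{sj+\tau,i}\,U_{sj-\tau,i}=\xi^{2\tau^2/s}\big(u_{\tau,j}u_{-\tau,j}+o(1)\big).
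\end{equation}
A Gram head sends this product, suitably rescaled, to any register or to the output.

\emph{Cubic terms.} For $u=u_{\tau,j}$, use the cubic head that adds
\[
\gamma_u\,\xi^{\tau^2/(s-1)-3\tau^2/s}\;G_{sj+\tau,\,sj-\tau}\;Z_{sj+\tau,\,i}
\]
to row $(s-1)j+\tau$ of every token $i$. It adds nothing to the final token, which is zero in row $sj+\tau$. For readable $i$, divide by the scale that layout $s-1$ assigns to the target entry. By \eqref{eq:layout} and \eqref{eq:gram}, the remaining exponent of $\xi$ is
\[
\frac{\tau^2}{s-1}-\frac{\tau^2}{s}+\frac{(\tau+s\delta)^2}{s}-\frac{(\tau+(s-1)\delta)^2}{s-1}=\delta^2 .
\]
So the contribution tends to $\gamma_uu^2\bar u$ for $i=j$, and to zero for $i\ne j$. The new state is in layout $s-1$, as required.
\end{proof}

\section{Proof of Theoretical Results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:lin}}
\begin{proof}
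Condition on $X$, and let $\Pi$ project onto the span of the vectors $X\beta_j$. Then $z$ is a function of $W\Pi$. The matrix $W(I-\Pi)$ is centered and independent of $(W\Pi,x)$. Hence $d^2\cR\ge\E\|W(I-\Pi)x\|^2\ge d(d-k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
At the injection, the states of all other tokens depend only on $x$. Each layer has degree at most three, so $f(x,\cdot)$ has degree at most $3^L$. Part (a) follows from Lemma~\ref{lem:reduce} with $q=0$ and Lemma~\ref{lem:dist}(b) with $m=kD$, $N=d^2$ and $p=3^L$.

For (b) and (c), we use $m\le kD$ of the injected coordinates, and in steps 1--3 we write $\rho=mL/d^2$. Fix a rational $\theta>0$ that is small in terms of $\eta$. The integer $b$ below will range over a finite set depending only on $\theta$. The hypotheses give $d\ge2/c$ and $k/D\le c/4$, and step 4 takes $m$ proportional to $kD$. So we may assume that $d$, $L$ and $m$ are large in terms of $\theta$.

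\medskip\noindent\textbf{1. One digit per step.}
Let $\phi(u)=\lambda(u^3-u)$ with $\lambda\ge40$. For $a\in\{-1,0,1\}$, put $I_a=[a-4/\lambda,\,a+4/\lambda]$. We have $\phi(a)=0$ and $|\phi'|\ge\lambda/2$ on $I_a$. Hence $\phi(I_a)\supseteq[-2,2]$, which contains all three intervals. By backward induction, every sequence $a_0,\dots,a_t$ has a starting point $u$ with $\phi^{\circ i}(u)\in I_{a_i}$ for all $i\le t$.

Load each of the $m$ coordinates into both registers of its own cell, and update them by $u\leftarrow\lambda(u^2\bar u-u)$. After $i$ steps, these cells hold the $i$-th digits of $m$ freely chosen sequences, up to an error $4/\lambda$. Keep $x$ unchanged in $\lceil d/2\rceil$ further cells.

\medskip\noindent\textbf{2. Table lookups.}
Form $\lfloor m/b\rfloor$ groups of $b$ digit cells. The digits of one group at one time form a \emph{symbol} $w_\sigma\in\{-1,0,1\}^b$. Assign to each symbol a column index $j(\sigma)\in[d]$ and a table $\Theta_\sigma:\{-1,0,1\}^b\to\R^d$. We claim that a parallel program can compute, in the limit $\lambda\to\infty$,
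\begin{equation}\label{eq:decode}
y=\sum\nolimits_\sigma\Theta_\sigma(w_\sigma)\,x_{j(\sigma)},
\end{equation}
where $x_j$ now denotes a coordinate of the query.

By interpolation, $\Theta_\sigma(w)=\sum_{\alpha\in\{0,1,2\}^b}v_\alpha w^\alpha$ for some vectors $v_\alpha$. Each monomial $x_jw^\alpha$ has at most $2b+1$ factors. One step copies them into fresh cells. Each later step multiplies the two registers of a cell, and stores the result beside the next factor. A last step adds $v_\alpha x_jw^\alpha$ to $y$. This takes at most $2b+2$ steps, after which the cells can be reused. All these computations run alongside the digit extraction. Apart from $x$, the program needs at most $C_\theta m$ cells and $C_\theta m$ terms per step.

Let $r=\lceil2/\theta\rceil$, and take the largest $t$ with $t+\lceil t/r\rceil\le L$. The number of symbols fully processed within $t$ steps is at least
\begin{equation}\label{eq:symbols}
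(t-2b-2)\lfloor m/b\rfloor\ge(1-\theta)mL/b=(1-\theta)\rho d^2/b.
\end{equation}

\medskip\noindent\textbf{3. Choice of the code.}
The map \eqref{eq:decode} is $x\mapsto\widehat Wx$ for a matrix $\widehat W$ determined by the symbols. Its relative risk is $\cR_0=\E\|\widehat W-W\|^2/d^2$. We choose the tables, and the symbols as functions of $W$, so that $\cR_0<9^{-(1-\eta)\rho}$.

The rate--distortion theorem \cite{ct} gives the following for each rational $\omega>0$. There are integers $B$ and $b=\omega B$, and a codebook of $3^b$ points in $\R^B$, that quantizes $\cN(0,I_B)$ with mean squared error at most $9^{-(1-\theta)\omega}$ per entry. Fix a finite set of rates $\omega$ that contains $\theta$ and meets $[(1-2\theta)\rho,(1-\theta)\rho]$ for every $\rho\in[\theta,1/\theta]$. Fix a codebook for each rate.

Cut the columns of $W$ into blocks of length $B$. Encode as many blocks as possible, each with one symbol, and estimate the remaining entries by zero. By \eqref{eq:symbols}, the encoded fraction of the entries is at least $\min\{(1-\theta)\rho/\omega,\ 1-B/d\}$. There are three cases.
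\begin{itemize}
\item If $\theta\le\rho\le1/\theta$, take $\omega\in[(1-2\theta)\rho,(1-\theta)\rho]$. Then $\cR_0\le9^{-(1-3\theta)\rho}+B/d$. This suffices when $3\theta<\eta$ and $d$ is large.
\item If $\rho<\theta$, take $\omega=\theta$. Once $B/d\le\theta$ and $\theta$ is small,
\[1-\cR_0\ge(1-\theta)\rho\,\frac{1-9^{-(1-\theta)\theta}}{\theta}>(1-\eta)\rho\log9\ge1-9^{-(1-\eta)\rho}.\]
\item If $\rho>1/\theta$, use $b=1$ instead, and give each entry $s=\lfloor(1-\theta)\rho\rfloor$ symbols. The numbers $2s\sum_{i=1}^sa_i3^{-i}$ approximate every point of $[-s,s]$ within $s3^{-s}$. Also $\E(|g|-s)_+^2\le e^{-s^2/2}$ for $g\sim\cN(0,1)$. So $\cR_0\le2s^29^{-s}+2e^{-s^2/2}$, which suffices for small $\theta$.
\end{itemize}

\noindent\textbf{4. Assembling the transformer.}
Take $\beta=\lfloor D/5\rfloor$. For $T\ge3$ and large $D$, the number of cells is $(T-1)\beta\ge\lceil d/2\rceil+TD/30$. The program therefore fits if $30C_\theta m\le TD$.

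For (b), take $m=kD$ and $T=\lceil30C_\theta k\rceil+2$. For (c), take $\eta=1/2$, $T=k+2$ and $m=\lfloor kD/(30C_\theta)\rfloor$. In both cases $(r+1)T\le D/10$ for small $c$, so $(r+1)T+2\beta\le D/2\le D-d$. Lemma~\ref{lem:par} then gives a reader with at most $L$ layers and $O_\theta(kD)$ rank-one heads per layer. Unused layers have zero weights.

The encoder $z^*(W)$ takes finitely many values. Choose first $\lambda$ large and then $\xi$ small, so that the strict inequality of step 3 persists. Lemma~\ref{lem:extract} supplies extraction layers that also preserve it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main}(a) with $\eta=1/2$, adding zero layers if necessary. It gives $\eps\ge9^{-3\max\{L^*,C\}/d}$, which proves the claim for large $d$.

For the upper bound, put $\nu=\lceil d/\eps\rceil$ and $A=\nu^8$. Choose an integer $s$ with $A^2\le2^s<2A^2$, and an integer $r=O(\log\nu)$ with $d(A\nu+1)2^s\le2^{r-3}-1$. Write $\poly$ for a quantity bounded by $\nu^C$. We construct a reader with squared error at most $\eps/4$ for every $W\in[-\nu,\nu]^{d\times d}$. We analyze the exact computation, which Lemma~\ref{lem:seq} then simulates.

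\medskip\noindent\textbf{1. Binary expansion.}
The odd polynomial $\psi(t)=(3t-t^3)/2$ is increasing on $[0,1]$, and there $t\le\psi(t)\le1$ and $1-\psi(t)\le\frac32(1-t)^2$. Also $\psi(t)\ge11t/8$ on $[0,1/2]$. So, given $\gamma=1/\poly$ and $\delta=2^{-\poly}$, an $O(\log\nu)$-fold iterate $\Psi$ of $\psi$ is within $\delta$ of $\sign t$ whenever $\gamma/2\le|t|\le1$.

To \emph{expand} $t\in[-1,1]$, repeat $a\leftarrow\Psi(t)$ and $t\leftarrow2t-a$. Each digit $a$ costs $O(\log\nu)$ instructions, and $O(1)$ work entries suffice. We use two properties.
\begin{itemize}
\item On every input in $[-1,1]$, both $t$ and $a$ stay in $[-1,1]$.
\item Suppose that the first $\ell$ points of the exact orbit of $t_0$ under $t\mapsto2t-\sign t$ have modulus at least $\gamma$. Suppose that the input is within $\delta'\ge\delta$ of $t_0$, and $2^{\ell+2}\delta'\le\gamma$. By induction, the error after $i$ rounds is at most $(2^{i+1}-1)\delta'$. So the first $\ell$ digits are within $\delta$ of the exact ones.
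\end{itemize}

\noindent\textbf{2. The task vector.}
Round $AW$ to an integer matrix $\widehat W$, and put
\[\zeta_a=4\sum_{j=1}^d\widehat W_{j,a}2^{-rj}\qquad(a\in[d]).\]
Call the two halves of a token its top and bottom. The task vector has top $e_1$ and bottom $\zeta$. The reader first moves the constant $1$ to a row $b$ in the bottom of token $1$, and clears the top of token $2$. All work entries and spare entries are also in the bottom of token $1$.

\medskip\noindent\textbf{3. Clipping and rounding the query.}
Let $v$ be the top of token $1$. The tops of the other tokens are zero. One positional head rescales $v$ to $x/\Lambda$, where $\Lambda=3^JA$ and $J\ge1$ is chosen in step 5. Next, let $V$ project onto the top, and let the score be $-4$ times the inner product of the tops, plus $2$ at the pair of positions $(1,1)$. This head performs $v\leftarrow(3-4\|v\|^2)v$. By the triple-angle formula, $J$ such layers give
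\[
v=\sin\!\big(3^J\arcsin(\|x\|/\Lambda)\big)\,x/\|x\|\qquad(\|x\|\le\Lambda).
\]
Thus $\|v\|\le1$ on this ball. For $\|x\|\le A$, Taylor's formula gives $\|Av-x\|\le\|x\|^3/A^2$. On this smaller ball, the Jacobian of $v$ is symmetric with eigenvalues at least $1/(2A)$.

Expand each $v_a$ to $s$ digits $a_1,\dots,a_s$, and overwrite it by $q_a=\sum_ia_i2^{s-i}$. Then $|q_a|<2^s$ and $|2^{-s}q_a-v_a|\le2^{-s}$. With exact digits, $q_a$ is an integer.

\medskip\noindent\textbf{4. One inner product.}
Take the head with $V=e_1e_b^\top$ whose score is the inner product of the key's top and the query's bottom. It writes $\langle q,\zeta\rangle$ into row $1$ of token $2$. Its only other effect is on $q_1$, which is no longer needed. Put $N_j=(\widehat Wq)_j$ for $j\le d$, and $N_j=0$ for $j>d$. Adding a constant gives
\[
\sigma=\sum_{j\ge1}\big(2^{r-1}+4N_j+1\big)2^{-rj}.
\]
Since $|N_j|\le2^{r-3}-1$, we have $\sigma\in[0,1]$ whenever $\|x\|\le\Lambda$.

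If $q$ is integral, the brackets are the successive $r$-bit blocks of $\sigma$, and each block ends in $01$. Any $r$ consecutive bits therefore contain both a zero and a one. So the exact orbit of $2\sigma-1$ has modulus at least $2^{-r}$ throughout. Expand $2\sigma-1$ to $rd$ digits. Each $N_j$ is an affine function of $r$ exact digits. As the digits appear, accumulate $2^{-s}$ times these affine functions in the output. For all $\|x\|\le\Lambda$, the result has norm at most $B=2^r\sqrt d=\poly$.

\medskip\noindent\textbf{5. Depth and error.}
The layers after the clipping number $L'=O(d\log^2\nu)$, independently of $J$. Take $J=L'$, so the total depth is $O(d\log^2\nu)$. We split the queries into three sets.

First let $\|x\|^2>A$. The output is a polynomial in $x$ of degree at most $p=9^J=\Lambda^2/A^2$. By Chebyshev's extremal inequality, a polynomial of degree $p$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^p$ outside that interval. Applying this on lines through the origin gives, for all $x$,
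\[
\|f\|^2\le B^2\max\{1,\,4\|x\|^2/\Lambda^2\}^{p}\le B^2e^{\|x\|^2/8}.
\]
Since $\E e^{\|x\|^2/4}=2^{d/2}$, this set contributes at most $\poly\cdot2^{d/2}e^{-A/8}$ to the squared error.

Next let $\|x\|^2\le A$, with some $v_a$ within $\gamma$ of the grid $2^{-s}\mathbb Z$. Since $\partial v_a/\partial x_a\ge1/(2A)$, this has probability at most $CdA2^s\gamma$. Its contribution is at most $\poly\cdot\gamma$, where the factor does not depend on $\gamma$. Fix $\gamma=1/\poly$ so that $\gamma\le2^{-r}$ and this contribution is at most $\eps/16$.

For the remaining queries, the exact orbits in step 3 have modulus at least $\gamma$. The computed $q$ and $\sigma$ are then within $\poly\cdot\delta$ of their exact values. For small enough $\delta=2^{-\poly}$, step 1 applies to both expansions. The output is within $\poly\cdot\delta$ of $2^{-s}\widehat Wq$, where $q$ is now exact, and
\[
\|2^{-s}\widehat Wq-Wx\|\le\|\widehat W\|\|2^{-s}q-v\|+\|\widehat W-AW\|\|v\|+\|W\|\|Av-x\|\le Cd^{3/2}\nu A^{-1/2}.
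\]
The right side is at most $C\nu^{-3/2}$. So the total squared error is below $\eps/4$ for large $d$. Only finitely many task vectors occur, so one choice of $\xi$ preserves this bound for all of them.

Finally, if a Gaussian $W$ has an entry outside $[-\nu,\nu]$, use the task vector of the zero matrix. The Gaussian tail bound then gives $\cR<\eps$, and Lemma~\ref{lem:extract} supplies the extraction layers.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gates}}
\begin{proof}
We may assume $0<\E\|f\|^2<\infty$, since otherwise $\worth\le0$. Fix $x$, and regard the gate values in \eqref{eq:stage} as free variables. Every state is then a polynomial in $(z,g)$ of degree at most $S+1$. Lemmas~\ref{lem:reduce} and~\ref{lem:dist}(a) give $\worth\le C(kD+dq)\log(S+1)/d$.

It remains to treat $K<\infty$. For almost every $x$, the chain rule gives the update
\[
\nabla_xh\leftarrow\Big(A_0+\sum\nolimits_ig_iA_i+\sum\nolimits_ig_i'\,(A_ih+b_i)\nabla p_i(h)^\top\Big)\nabla_xh,
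\]
where $g_i'=\phi_i'(p_i(h))$, taken to be zero where this derivative does not exist. So for fixed $x$, the Jacobian $\nabla_xf$ is a polynomial of degree $O(S^2)$ in $(z,g,g')$.

We now use Maurey's sampling argument \cite{pisier}. Draw $J=\lfloor K\rfloor+1$ independent queries, and let $\bar G$ be the average of their Jacobians. Gaussian integration by parts gives $\E[\bar G\mid W,z]=\E[fx^\top\mid z]$. By Bessel's inequality, the squared norm of this matrix is at most $\E[\|f\|^2\mid z]$. Therefore
\[
\E\langle f,Wx\rangle=\E\langle W,\bar G\rangle,\qquad \E\|\bar G\|^2\le(1+K/J)\,\E\|f\|^2\le2\,\E\|f\|^2.
\]
Given the queries, $\bar G$ lies in the image of a fixed polynomial map of $kD+2Jq$ variables, and $W$ is still standard Gaussian. Hence $\langle W,\bar G\rangle\le\Gamma(W)\|\bar G\|$, where $\E\Gamma^2\le C(kD+Jq)\log(S+1)$ by Lemma~\ref{lem:dist}(a). By the Cauchy--Schwarz inequality,
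\[
d\,\worth=2\,\E\langle f,Wx\rangle-\E\|f\|^2\le2\sqrt{2\,\E\Gamma^2\;\E\|f\|^2}-\E\|f\|^2\le2\,\E\Gamma^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:relu}}
\begin{proof}
Four ReLU units compute $\chi(t,u)=(|t+u|-|t-u|)/2$. This equals $\sign u$ times the value of $t$ clipped to $[-|u|,|u|]$. Each token has four blocks $(x,y,\zeta,\mu)$ in $\R^d$.

Split the first $I=\min\{k(L-2),d\}$ columns of $W$ into consecutive intervals of length $L-2$, the last possibly shorter, and give one to each task vector. Its block $\mu$ is the indicator of the interval. Its block $\zeta$ has entries $\zeta_i=2\sum_{l\ge1}a_{i,l}3^{-l}$. Here $a_{i,l}$ is the sign of the entry of $W$ in row $i$ and the $l$-th column of the interval, and $a_{i,l}=1$ beyond the interval. Thus $|\zeta_i|\ge1/3$ and $\sign\zeta_i=a_{i,1}$. The other blocks, and any unused task vectors, are zero.

The first layer adds the query to every token by uniform attention. Its ReLU block then performs $x_a\leftarrow\chi(x_a,d\mu_a)$, which keeps only the clipped coordinates of the token's own interval. The next $L-2$ layers use only their ReLU blocks. In the $l$-th of them, let $t$ be the sum of the $x_a$ with $a\equiv l$ modulo $L-2$, and perform
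\[
y_i\leftarrow y_i+\sqrt{2/\pi}\;\chi(t,3d\zeta_i),\qquad \zeta_i\leftarrow3\zeta_i-2\chi(3\zeta_i,1).
\]
The second update shifts the digits of $\zeta_i$. The last layer sums the $y$ blocks by uniform attention, which gives
\[f_i=\sqrt{2/\pi}\,\sum\nolimits_{a\le I}\sign(W_{i,a})\,\chi(x_a,d).\]
Hence $K=O(1)$, and $\worth=\frac2\pi I\big(1-\E(|x_1|-d)_+^2\big)\ge\frac2\pi(1-e^{-2})I\ge I/2$.
\end{proof}

\section{Additional Discussions}

\subsection{Limitations}

Our theorems concern the best possible weights. They do not show that gradient training finds these weights, and they are consistent with the Linear Combination Conjecture as a description of pretrained models. The linear-attention constructions use very large weights and high internal precision, and we give no bound on the number of extraction layers.

The sharp constant in Theorem~\ref{thm:main} uses $O_\eta(k)$ blank tokens. Without them we determine the exponent only up to a constant factor. For a single head, Theorem~\ref{thm:single} locates the depth needed to solve the task. The worth at much smaller depths, without a bound on the sensitivity, remains open.

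\end{document}
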